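# Tight Lower Bounds on Strong Regret and Constraint Violation for Adaptive Penalty Matching in Finite-State Linear CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the strong regret and strong constraint violation of APMPO (Peng et al., 2026) can be made over $K$ episodes of a linear constrained Markov decision process (CMDP). We construct a CMDP with seven states, two actions and horizon three on which the published Slater-free tuning has strong regret $\tilde\Omega(K)$, contradicting the claimed $\tilde O(K^{3/4})$. For a known Slater constant $\rho=K^{-c}$ with $0<c<1/4$, the published tuning has strong regret $\tilde\Omega(\min\{K,\sqrt K/\rho^3\})$, contradicting the claimed $\tilde O(\sqrt K/\rho)$.

Changing the penalty cannot restore the Slater-free rate. For every instance-independent, nondecreasing penalty that vanishes when no violation is predicted, one of the two metrics is $\tilde\Omega(K^{4/5})$ in the worst case. The lower bounds assume a uniform initial policy and a fixed bonus scale between $1$ and $\operatorname{polylog}K$.

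We prove matching upper bounds for a truncated critic on finite state spaces, up to logarithms and factors polynomial in the number of states, the dimension and the horizon. In that setting the best Slater-free exponent of APMPO is exactly $4/5$. Adding an offset to its learning rate improves the exponent to $2/3$, and no offset does better.

## 1. Introduction

In a CMDP, an agent maximizes expected reward while keeping expected utility above a threshold (Altman, 1999). Strong regret and strong constraint violation sum the positive parts of the per-episode shortfalls, so a good episode cannot pay for a bad one (Efroni et al., 2020).

Peng et al. (2026) proposed APMPO to control both metrics without a dual update. It runs optimistic policy mirror descent with a penalty proportional to the currently predicted violation, and it shrinks its steps as the squared penalties accumulate. The authors state three guarantees, listed in Table 1, and ask whether the Slater-free rate can be improved. Zhou (2026) has since obtained $\tilde O(\sqrt K)$ with a different algorithm, which searches for a price and replans in every episode. This leaves a question about the simpler design:

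*What are the best strong guarantees that a violation-adaptive penalty and learning rate can deliver?*

| Setting | Stated by Peng et al. | APMPO (this paper) | With an offset (this paper) |
|---|---|---|---|
| $\rho$ unknown | $\sqrt K/\rho^2,\ \sqrt K/\rho$ | both hold, and the regret is tight | $\sqrt K,\ \sqrt K/\rho$ |
| $\rho$ known | $\sqrt K/\rho,\ \sqrt K$ | regret $\tilde\Theta(\min\{K,\sqrt K/\rho^3\})$ | $\sqrt K/\rho,\ \sqrt K$ |
| No Slater condition | $K^{3/4},\ K^{3/4}$ | regret $\tilde\Omega(K)$ as tuned; $\tilde\Theta(K^{4/5})$ with the best penalty | $\tilde\Theta(K^{2/3})$ with the best offset |

*Table 1.* **Worst-case rates.** Pairs are upper bounds on strong regret and strong violation. The rates $K^{4/5}$ and $K^{2/3}$ refer to the larger of the two metrics. The first two rows take $\rho=K^{-c}$ with $0<c<1/4$. Our upper bounds use a truncated critic and treat the number of states, the dimension and the horizon as constants.

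We answer this question for the algorithm family of Section 4.

- **Lower bounds.** One family of instances refutes two of the three stated guarantees. It also shows that no penalty in the family beats $K^{4/5}$ with APMPO's learning rate.
- **Matching upper bounds.** On finite state spaces we determine the Slater-free rate for every learning-rate offset between $0$ and $K$. The best offset gives $K^{2/3}$, which improves on the rate originally claimed.

The failure comes from the way optimism interacts with the adaptive learning rate. Optimism hides a small violation for a long time. During that time, large steps build a strong and wrong preference at a state that the agent has stopped visiting. When the violation is detected, the penalty sends the agent to that state. The same penalty shrinks the steps, so the preference is corrected very slowly.

## 2. Related Works

For tabular CMDPs, Efroni et al. (2020) obtain $\tilde O(\sqrt K)$ strong guarantees by linear programming. Müller et al. (2024) and Stradi et al. (2025) use policy optimization under Slater's condition. For linear CMDPs without that condition, Yu et al. (2026) obtain $\tilde O(\sqrt K)$ weak regret and strong violation, and Zhou (2026) obtains this rate for both strong metrics. Our upper bounds do not improve on Zhou's. Their role is to show that our lower bounds are exact. The $\rho$-dependent lower bound of Zuo and Stradi (2026) concerns algorithms that are safe in every episode, so it does not apply to APMPO. We know of no earlier lower bound for APMPO beyond the usual $\Omega(\sqrt K)$.

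Mirror descent with decreasing steps is known to be fragile. Orabona and Pál (2018) show that it can have linear regret on adversarial losses when the Bregman divergence is unbounded, and Fang et al. (2020) show how to stabilize it. Closest in mechanism, Amir et al. (2020) show that it recovers slowly from corrupted early rounds. Bojovic et al. (2026) show that AdaGrad slows down by accumulating a gradient that does not vanish at the optimum. Our example has no adversary or corruption. The environment is fixed, and the algorithm's own bonus and penalty produce both effects.

Our upper bound uses the optimistic value-difference argument of Cai et al. (2020) and Shani et al. (2020), the self-bounding identity of Peng et al. (2026), and the last-iterate technique of Shamir and Zhang (2013).

## 3. Problem Formulation

A CMDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a horizon $H$, a fixed initial state $x_1$, and rewards and utilities in $[0,1]$.

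**Assumption 3.1** (Linear CMDP; Jin et al., 2020). For a known map $\phi$ into the unit ball of $\mathbb R^d$, the mean signals are $u_h=\langle\phi,\theta_{u,h}\rangle$ for $u\in\{r,g\}$, and $P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$. The vectors $\theta_{u,h}$ and the vector of total variations of $\mu_h$ have norm at most $\sqrt d$.

**Performance metrics.** Let $R(\pi)$ and $G(\pi)$ be the expected total reward and utility of a Markov policy. For a threshold $b\ge0$, the Slater constant is $\rho=\max_\pi G(\pi)-b$. We assume only that $\rho\ge0$. Let $R^*=\max\{R(\pi):G(\pi)\ge b\}$, and write $R_k,G_k$ for the values of the policy $\pi_k$ played in episode $k$. The strong metrics are

$$\mathcal R_+=\sum_{k=1}^K(R^*-R_k)_+,\qquad \mathcal V_+=\sum_{k=1}^K(b-G_k)_+ .$$

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polynomial in $|\mathcal S|$, $d$, $H$, $\log|\mathcal A|$, $\log K$ and the bonus scale $\beta$ below. We write $\operatorname{logit}p=\log\frac p{1-p}$ and use the convention $1/0=\infty$.

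## 4. Adaptive Penalty Matching and a Hard Instance

A *penalty* is a nondecreasing function $\psi:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$.

---

**APMPO with penalty $\psi$, offset $\alpha_0\ge0$ and bonus scale $\beta\ge1$**

Start from the uniform policy $\pi_1$. For $k=1,\dots,K$:

- **Execution.** Run $\pi_k$ for one episode, and write $\phi_h^k=\phi(x_h^k,a_h^k)$.
- **Critic.** Let $\Lambda_{k,h}=I+\sum_{j\le k}\phi_h^j(\phi_h^j)^\top$ and $\hat V^k_{u,H+1}=0$. For $h=H,\dots,1$ and $u\in\{r,g\}$, set
$$\hat Q^k_{u,h}=\phi^\top\Lambda_{k,h}^{-1}\sum_{j\le k}\phi_h^j\big(u_h^j+\hat V^k_{u,h+1}(x^j_{h+1})\big)+\beta\|\phi\|_{\Lambda_{k,h}^{-1}},\qquad \hat V^k_{u,h}=\langle\pi_{k,h},\hat Q^k_{u,h}\rangle .$$
Write $\hat R_k=\hat V^k_{r,1}(x_1)$ and $\hat G_k=\hat V^k_{g,1}(x_1)$.
- **Penalty and learning rate.** Set
$$\eta_k=\psi(b-\hat G_k),\qquad \alpha_k^2=\alpha_0^2+\sum_{j\le k}(1+\eta_j^2),\qquad \gamma_k=1/\alpha_k .$$
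- **Mirror descent.** Set $\pi_{k+1,h}\propto\pi_{k,h}\exp\big(\gamma_k(\hat Q^k_{r,h}+\eta_k\hat Q^k_{g,h})\big)$.

---

The algorithm of Peng et al. is the case $\alpha_0=0$ and $\psi(v)=\lambda(v-\delta)_+$, with slack $\delta\ge0$. Their pseudocode does not truncate the critic, although their analysis treats it as bounded. Our lower bounds hold in both readings: without truncation, and with $\hat Q^k_{u,h}$ clipped to $[0,c_h]$ for any $c_h\ge H-h+1$. By the *truncated critic* we mean $c_h=H-h+1$.

**The instance $\mathcal M_\rho$.** Put

$$\ell=\log(4K),\qquad L=1000\beta\ell,\qquad \kappa=L^{-12}.$$

For $0<\rho\le L^{-17}$, take $H=3$, $d=6$ and $b=11\rho$. Every feature is a standard basis vector. It determines the next-state law and the two signals, which are deterministic.

| Feature | Available at | Reward | Utility | Next state |
|---|---|---|---|---|
| $e_0$ | $x_1$ | $0$ | $0$ | $x_F$ w.p. $\frac12$; each of $x_{F'},x_A,x_B$ w.p. $\frac16$ |
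| $e_1$ | $x_F,x_A,x_B$ | $1$ | $0$ | $x_D$ |
| $e_2$ | $x_{F'},x_A$ | $0$ | $24\rho$ | $x_D$ |
| $e_3$ | $x_B$ | $0$ | $24\rho$ | $x_C$ |
| $e_4$ | $x_C,x_D$ | $\kappa$ | $0$ | $x_D$ |
| $e_5$ | $x_C$ | $0$ | $0$ | $x_D$ |

The number of actions is the least even integer greater than $\alpha_0$, so it is two for the original algorithm. At $x_A$ and $x_C$, half of the actions carry each available feature. At $x_B$, exactly one action carries $e_3$. Assumption 3.1 holds.

Let $p^A$ and $p^B$ be the probabilities of choosing $e_1$ at $x_A$ and $x_B$, and let $p=p^A+p^B$. Let $q$ be the probability of choosing $e_5$ at $x_C$. Then

$$b-G=\rho(4p-1),\qquad R^*-R=\frac{1-4p}{24}+\frac\kappa6(1-p^B)\,q. \tag{1}$$

In particular, the Slater constant of $\mathcal M_\rho$ is $\rho$. Call an episode *safe* if $b-G_k\le\kappa\rho/2$. By (1), a safe episode has $p_k\le1/2$, and

$$\text{a safe episode with }q_k\ge1/2\text{ has }R^*-R_k\ge\kappa/48. \tag{2}$$

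The wrong preference will be stored at $x_C$. The forced states $x_F$ and $x_{F'}$ keep both features of $x_A$ well estimated. The utility bonus therefore cannot speed up the change of action at $x_A$, and penalties accumulate for a long time.

## 5. Theoretical Results

### 5.1. Main Results with Slater's Condition

**Theorem 5.1** (Lower bound). *Let $\alpha_0=0$ and $\psi(v)=\lambda(v-\delta)_+$. Suppose that*
$$L^{13}\max\{K^{-1/4},\lambda^{-1/2},\delta\}\le\rho\le L^{-17}.$$
*On $\mathcal M_\rho$, with probability at least $1-1/K$,*
$$\mathcal R_+\ge L^{-26}\min\{K,\ \lambda/\rho^2\}.$$

**Theorem 5.2** (Upper bound). *Consider a feasible finite-state CMDP satisfying Assumption 3.1. Use the truncated critic with $\beta\ge2H\sqrt{(d+|\mathcal S|)\log(4HK)}$, the penalty $\psi(v)=\lambda v_+$ with $1\le\lambda\le K$, and an offset $\alpha_0\le\lambda$. Put*
$$\omega=\min\{\sqrt\lambda,1/\rho\},\qquad \chi=1+\min\{\omega,\lambda/\alpha_0\}.$$
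*With probability at least $1-1/K$,*
$$\mathcal R_+=\tilde O\big(\sqrt K+\lambda\chi^2\big),\qquad \mathcal V_+=\tilde O\Big(\frac{K(1+\omega)}\lambda+\sqrt K\,\chi\Big).$$

Take $\beta$ polylogarithmic and $\rho=K^{-c}$ with $0<c<1/4$. The two theorems give the first two rows of Table 1.

- For unknown $\rho$, Peng et al. choose $\lambda\asymp\sqrt K$. Their dependence on $K$ and $\rho$ holds in the setting of Theorem 5.2, and the regret $\sqrt K/\rho^2$ is attained.
- For known $\rho$, they choose $\lambda\asymp\sqrt K/\rho$. This raises the regret to $\min\{K,\sqrt K/\rho^3\}$. At $\rho=K^{-1/6}$ it is $\tilde\Omega(K)$, whereas their Theorem 5.5 states $\tilde O(K^{2/3})$.
- With $\alpha_0=\lambda$ we have $\chi\le2$. The strong regret is then $\tilde O(\sqrt K+\lambda)$ for every $\rho\ge0$.

*Remark 5.3.* Inequality (20) of Peng et al. uses $\mathrm{KL}(\pi\|\pi_k)\le\log|\mathcal A|$ for all $k$. This is valid for uniform $\pi_k$ but can fail for later iterates. By Lemma 5.4 below, when $\alpha_0=0$ the divergence from an optimal policy at $x_C$ reaches $\tilde\Omega(1/\rho)$. Their conversion from weak to strong regret is unaffected.

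### 5.2. Proof Outline

The lower-bound argument works for any penalty and offset, provided that

$$\rho\ge K^{-1/2},\qquad \rho+\rho^2\alpha_0\le L^{-17}. \tag{3}$$

We track the total weights given to the two critics,

$$T_k=\sum_{j\le k}\gamma_j,\qquad U_k=\sum_{j\le k}\gamma_j\eta_j .$$

All estimates on $\mathcal M_\rho$ are nonnegative, and the first-step bonus gives $\hat G_k\ge1/\sqrt{k+1}$. Hence $\eta_k=0$ for $k\le k_0:=\lfloor b^{-2}\rfloor-1$. Put $\Theta=T_{k_0}$, a deterministic quantity. Under (3),

$$\frac1{200\rho^2}\le k_0\le\frac1{121\rho^2}\le\frac K{121},\qquad \Theta\ge\frac{k_0}{\alpha_0+\sqrt{k_0}}\ge\frac1{200(\rho+\rho^2\alpha_0)}\ge L^{16}. \tag{4}$$

The next three lemmas hold under (3), on an event $\mathcal E$ of probability at least $1-1/K$ defined in Appendix A. They are proved in Appendix B.

**A wrong preference is stored.** Before the penalty starts, $x_C$ is visited fewer than $L^{10}$ times. The bonus of $e_5$ stays large and enters the policy in every episode.

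**Lemma 5.4.** *For $k_0\le k\le K$, we have $\operatorname{logit}q_{k+1}\ge\frac12L^{-5}\Theta-\kappa T_k$. In particular, $q_{k+1}\ge1/2$ whenever $T_k\le L^6\Theta$.*

**The utility weight is limited.** Once $U_k$ is large relative to $T_k/\rho$, the policy is feasible and the penalty switches off.

**Lemma 5.5.** *For all $k\le K$, we have $U_k\le T_k/(6\rho)$.*

**Becoming safe makes the steps small.** Let $\bar\eta=\psi(\kappa\rho/4)$. Let $\tau$ be the first episode after $k_0$ with $p^A_\tau\le1/2$, or $\tau=K+1$ if there is none.

**Lemma 5.6.** *For $\tau\le k\le K$, we have $\alpha_k\ge\bar\alpha:=\min\{K,\ \bar\eta\Theta/(L^3\rho)\}$.*

For the original algorithm, ignoring powers of $L$, these quantities are $\Theta\approx1/\rho$ and $\bar\alpha\approx\min\{K,\lambda/\rho\}$. Undoing the preference takes about $\bar\alpha\Theta$ episodes. Lemma 5.5 ensures that enough of them are safe, and (2) charges regret to each. Appendix C gives the full count.

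**The upper bound.** Appendix D compares the iterates with a maximizer of $R-\frac\lambda2(b-G)_+^2$. Against this comparator the per-episode gaps are nonnegative up to critic error, so no bound on intermediate divergences is needed. The penalized optimum also exceeds $R^*$ by a margin. A last-iterate argument shows that this margin absorbs the fluctuations of the late iterates.

### 5.3. Results Beyond Slater's Condition

The published Slater-free tuning is $\lambda=K^{3/4}/H$ and $\delta=K^{-1/4}$. For polylogarithmic $\beta$, Theorem 5.1 with $\rho=K^{-1/8}$ gives $\mathcal R_+=\tilde\Omega(K)$. This refutes Theorem 5.11 of Peng et al. The next theorem covers every other penalty.

**Theorem 5.7.** *Fix any penalty $\psi$ and offset $\alpha_0$, and let $\rho$ satisfy (3). On one of $\mathcal M_\rho$ and $\mathcal M_{\kappa\rho/44}$, with probability at least $1-1/K$,*
$$\mathcal V_+\ge L^{-13}\rho K\qquad\text{or}\qquad \mathcal R_+\ge L^{-13}\min\Big\{K,\ \frac1{\rho^4(1+\rho\alpha_0)^2}\Big\}.$$

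For $\alpha_0=0$ this traces a whole trade-off curve. If $t\in[K^{-1/4},K^{-1/8}]$, Theorem 5.2 with $\lambda=t^{-2}$ gives regret $\tilde O(t^{-4})$ and violation $\tilde O(tK)$. By Theorem 5.7, no penalty improves either bound by a power of $K$ while keeping the other.

**Corollary 5.8** (Exact Slater-free rate). *For $0\le\alpha_0\le K$, let*
$$\mathcal B(\alpha_0)=\min\big\{K^{4/5},\ (K^3/\alpha_0)^{2/7}\big\}+\alpha_0 .$$

1. *Let $\beta$ be polylogarithmic and $K$ sufficiently large. For every penalty there is a feasible CMDP with $|\mathcal S|=7$, $d=6$, $H=3$ and $|\mathcal A|\le\alpha_0+2$ on which $\max\{\mathcal R_+,\mathcal V_+\}=\tilde\Omega(\mathcal B(\alpha_0))$.*
2. *With the critic of Theorem 5.2, some linear penalty depending only on $K$ and $\alpha_0$ achieves $\max\{\mathcal R_+,\mathcal V_+\}=\tilde O(\mathcal B(\alpha_0))$ on every feasible finite-state linear CMDP.*

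*Each statement holds with probability at least $1-1/K$. In particular, $\mathcal B(0)=K^{4/5}$, and the minimum of $\mathcal B$ has order $K^{2/3}$, attained at $\alpha_0\asymp K^{2/3}$.*

## 6. Limitations and Future Work

The lower bounds concern the family in Section 4 and are not information-theoretic. They do not cover penalties with memory, variance-aware bonuses, or the zero utility bonus used in the experiments of Peng et al. In Theorem 5.7 the penalty must be the same on both instances, so it may not depend on $b$. The powers of $L$ are not optimized, and the results are asymptotic.

The upper bound depends on $|\mathcal S|$ only through the critic conditions (10). Any critic satisfying them with $E=\operatorname{poly}(d,H,\log K)$ would remove that dependence. We do not rely on the covering argument of Peng et al. for this purpose.

## 7. Conclusion

Two of APMPO's three stated guarantees fail on a seven-state CMDP. For finite state spaces and a truncated critic, its best Slater-free rate is $K^{4/5}$. Starting the learning rate at the scale of the penalty parameter gives $K^{2/3}$, which is optimal over all penalties and offsets considered here.

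## A. The Critic on the Hard Instance

We use a standard concentration fact. Let $X_j\in[0,1]$ be adapted, with conditional means $\bar X_j$. Each of the following holds for all $k$ simultaneously, with probability at least $1-e^{-t}$:

$$\sum_{j\le k}\bar X_j\le2\sum_{j\le k}X_j+2t,\qquad \sum_{j\le k}X_j\le2\sum_{j\le k}\bar X_j+t. \tag{5}$$

This is Ville's inequality for the supermartingales $\exp\sum_j(\bar X_j/2-X_j)$ and $\exp\sum_j(X_j-2\bar X_j)$.

Each feature of $\mathcal M_\rho$ occurs at only one step. Let $n_i=n_i(k)$ count the occurrences of $e_i$ in the first $k$ episodes, and let $N_x(k)$ count the visits to $x$ at step two. Suppressing $k$ where convenient, put

$$w_i=\frac\beta{\sqrt{n_i+1}},\qquad s_k=1-p^B_k,\qquad \xi_k=w_3+w_4+q_kw_5 .$$

The design matrices are diagonal. Before clipping,

$$\hat Q_u(e_i)=\frac{n_i}{n_i+1}\big(u(e_i)+\hat V_u(\text{next state})\big)+w_i\quad(i\ge1),\qquad \hat G_k=\sum_x\frac{N_x\hat V_g(x)}{k+1}+w_0 .$$

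The continuation value is zero for $i=4,5$. All step-two estimates lie in $[0,4\beta]\subseteq[0,L]$.

Let $\mathcal E$ be the event that, for all $k\le K$ and all four step-two states $x$,

$$|N_x(k)-kP(x)|\le\sqrt{k\ell},\qquad \sum_{j\le k}s_j\big(w_3(j)^2+q_jw_5(j)^2\big)\le48\beta^2\ell,\qquad n_3(k)\le\frac13\sum_{j\le k}s_j+\ell .$$

Here $P(x)$ is the probability of reaching $x$ from $x_1$. By Hoeffding's inequality, the first condition fails with probability at most $8Ke^{-2\ell}=1/(2K)$. For the second, apply (5) with $t=\ell$ to

$$X_j=\frac12\sum_{i\in\{3,5\}}\frac{\mathbf 1\{e_i\text{ is played in episode }j\}}{n_i(j-1)+1}.$$

These variables satisfy $\sum_jX_j\le\ell$ and $\bar X_j\ge s_j(w_3(j)^2+q_jw_5(j)^2)/(12\beta^2)$. The third condition is (5) for the indicator of $e_3$, whose conditional mean is $s_j/6$. Thus $\Pr(\mathcal E)\ge1-1/K$.

**Lemma A.1.** *Let $\rho\le L^{-17}$. On $\mathcal E$, the following hold for $k\le K$.*

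*(a) $w_0,w_1,w_2,w_4\le L/\sqrt k$, and $\sum_{k\le K}s_k\xi_k^2\le L^3$.*

*(b) $1\le\hat Q_r(e_1)\le1+\kappa+2L/\sqrt k$, while $\hat Q_r(e_2)\le\kappa+2L/\sqrt k$ and $\hat Q_r(e_3)\le\kappa+\xi_k$.*

*(c) If $k>k_0$, then $w_5\ge w_4$, $\hat Q_g(e_2)\le L^2\rho$, and $\hat Q_g(e_i)-\hat Q_g(e_1)\ge24\rho$ for $i=2,3$.*

*(d) $\hat G_k\ge G_k$, and $\sum_{k\le K}(\hat G_k-G_k)^2\le L^4$.*

*Proof.* (a) We have $n_0=k$, $n_4\ge n_1\ge N_{x_F}$ and $n_2\ge N_{x_{F'}}$. These counts are at least $k/12$ when $k\ge144\ell$. For smaller $k$, use $w_i\le\beta$. It follows that $\sum_ks_k\xi_k^2\le3(48\beta^2\ell+L^2\ell)\le L^3$.

(b) The lower bound follows from $\frac n{n+1}+\frac1{\sqrt{n+1}}\ge1$. The upper bounds follow from (a) and the formula for $\hat Q_u$.

(c) Here $k\ge1/(200\rho^2)\ge L^{33}$. Hence $n_1\ge0.49k$ and $n_2,n_3\le0.34k$. This gives $n_5\le n_3\le n_4$, and $w_1\le0.84w_i$ for $i=2,3$. Also, $\hat Q_g(e_2)\le24\rho+2L/\sqrt k\le L^2\rho$.

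Both step-three states have estimated utility at least $w_4$, and $24\rho+w_4\le0.1$. For $i=2,3$, the unclipped estimate is therefore at least
$$24\rho+w_4+0.9w_i\ \ge\ 24\rho+w_4+w_1 .$$
The right side is below $1$, so it also bounds the clipped estimate. Finally, $\hat Q_g(e_1)\le w_4+w_1$.

(d) Let $V_g(x)\le24\rho$ be the true utility-to-go of $\pi_k$ at a step-two state. The formula for $\hat Q_g$ gives
$$0\le\hat V_g(x)-V_g(x)\le2L/\sqrt k+\mathbf 1\{x=x_B\}s_k\xi_k .$$
Moreover,
$$\Big|\sum_x\frac{N_xV_g(x)}{k+1}-G_k\Big|\le\frac{24\rho(1+4\sqrt{k\ell})}{k+1}\le w_0 .$$
Thus $0\le\hat G_k-G_k\le4L/\sqrt k+s_k\xi_k$. The squares sum to at most $32L^2\ell+2L^3\le L^4$. ∎

## B. Proofs of Lemmas 5.4–5.6

We repeatedly use $\gamma_k\le1/\sqrt k$ and $\sum_{k\le K}\gamma_k/\sqrt k\le\ell$.

### B.1. Proof of Lemma 5.4

**Step 1: few visits to $x_C$.** For $k\le k_0$, the logit of $s_k$ changes by $\gamma_k\Delta_k$, where $\Delta_k=\hat Q_r(e_3)-\hat Q_r(e_1)$. We have $|\Delta_k|\le L$. Lemma A.1(b) gives $\Delta_k\le\kappa+\xi_k-1\le\xi_k^2-\frac12$.

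Let $\varphi_k=-\log(1-s_k)$, so that $\varphi_{k+1}-\varphi_k=\log(1-s_k+s_ke^{\gamma_k\Delta_k})$. If $\alpha_k\ge4L^2$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$\varphi_{k+1}-\varphi_k\le\gamma_ks_k\big(\xi_k^2-\tfrac14\big). \tag{6}$$

The other episodes have $k<16L^4$, and each increases $\varphi_k$ by at most $L/\sqrt k$. Therefore $\varphi_k\le\log2+8L^3+L^3\le L^4-1$ for $k\le k_0$. Since $s_k=1-e^{-\varphi_k}\ge\varphi_k/(1+\varphi_k)$, we obtain $\varphi_k\le L^4s_k$.

Let $k_1$ be the first episode with $\alpha_{k_1}\ge L^5$, so $k_1\le L^{10}+1\le k_0$. If $k_1=1$, then $\alpha_1\varphi_1\le(|\mathcal A|+1)/(|\mathcal A|-1)\le3$. Otherwise $\alpha_{k_1}\le L^5+1$. In both cases $\alpha_{k_1}\varphi_{k_1}\le2L^9$.

Multiply (6) by $\alpha_k$ and sum by parts over $k_1\le k\le k_0$. In this range $\alpha_k-\alpha_{k-1}\le1/\alpha_k\le L^{-5}$, so
$$\frac14\sum_{k=k_1}^{k_0}s_k\le L^3+2L^9+\frac1L\sum_{k=k_1}^{k_0}s_k .$$
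Adding the episodes before $k_1$ gives $\sum_{k\le k_0}s_k\le2L^{10}$. On $\mathcal E$ it follows that $n_5(k_0)\le n_3(k_0)\le L^{10}-1$. Hence $w_5\ge L^{-5}$ for all $k\le k_0$.

**Step 2: the preference.** For $k\le k_0$, there is no penalty and
$$\hat Q_r(e_5)-\hat Q_r(e_4)\ge L^{-5}-\kappa-L/\sqrt k .$$
For $k>k_0$, we have $w_5\ge w_4$. The reward difference is then at least $-\kappa$, and the utility difference is nonnegative. Summing the updates from $q_1=1/2$ gives, for $k\ge k_0$,
$$\operatorname{logit}q_{k+1}\ge L^{-5}\Theta-L\ell-\kappa T_k .$$
The lemma follows because $\Theta\ge L^{16}$. ∎

### B.2. Proof of Lemma 5.5

Condition (3) implies $\alpha_0\le K$, so $\log|\mathcal A|\le\ell$. By Lemma A.1(b,c), the logits of $p^A_{k+1}$ and $p^B_{k+1}$ are both at most
$$\ell+2L\ell+2T_k-24\rho U_k .$$

We prove $24\rho U_k\le4T_k$ by induction. It holds for $k\le k_0$, where $U_k=0$. Let $k\ge k_0$, so that $T_k\ge\Theta$.

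If $24\rho U_k\ge3T_k$, both logits are below $-3$. Then $p_{k+1}<1/4$ and $\pi_{k+1}$ is feasible. Lemma A.1(d) gives $\eta_{k+1}=0$, so $U_{k+1}=U_k$.

Otherwise, $\gamma_{k+1}\eta_{k+1}\le1$ gives $24\rho U_{k+1}\le3T_k+24\rho\le4T_{k+1}$. ∎

### B.3. Proof of Lemma 5.6

Call an episode $k>k_0$ *penalized* if $\eta_k\ge\bar\eta$. Call it *missed* if it is neither safe nor penalized.

By monotonicity of $\psi$, a missed episode has $b-\hat G_k<\kappa\rho/4$, and so $\hat G_k-G_k>\kappa\rho/4$. Every episode in $(k_0,\tau)$ has $b-G_k>\rho$ by (1). Such an episode is not safe, and if it is missed then $\hat G_k-G_k>\rho/2$. Lemma A.1(d) now gives

$$\#\{\text{missed}\}\le16L^{28}/\rho^2,\qquad \#\{\text{missed before }\tau\}\le4L^4/\rho^2 . \tag{7}$$

Lemma A.1(b,c) also gives, for every $k\le K$,

$$\operatorname{logit}p^A_{k+1}\ge(1-\kappa)T_k-2L\ell-L^2\rho U_k . \tag{8}$$

We may assume that $\tau\le K$ and $\alpha_{\tau-1}\le K$, since otherwise the claim is immediate. Applying (8) at $k=\tau-1$ yields $U_{\tau-1}\ge\Theta/(2L^2\rho)$. On the other hand,
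$$\sum_{k_0<k<\tau}\gamma_k^2\eta_k^2\le\sum_{k_0<k<\tau}\frac{\alpha_k^2-\alpha_{k-1}^2}{\alpha_k^2}\le2\log\alpha_{\tau-1}\le2\ell .$$
By Cauchy–Schwarz, $(k_0,\tau)$ contains at least $U_{\tau-1}^2/(2\ell)\ge\Theta^2/(L^5\rho^2)$ episodes. By (7), at least half of them are penalized. Hence $\alpha_{\tau-1}^2\ge\bar\eta^2\Theta^2/(2L^5\rho^2)$, which proves the lemma. ∎

## C. Proofs of Theorems 5.1 and 5.7

**Lemma C.1.** *Assume (3) and $\bar\eta\ge1/\rho$. On $\mathcal E$, at least one of the following holds.*

*(I) $\mathcal R_+\ge L^{-13}\min\{K,\ \bar\eta\rho^{-3}(1+\rho\alpha_0)^{-2}\}$.*

*(II) $T_K\le L^6\Theta$, and every safe episode after $k_0$ has regret at least $\kappa/48$.*

*Proof.* If $T_K\le L^6\Theta$, then (II) follows from Lemma 5.4 and (2). Otherwise, let $k^*$ be the first episode with $T_{k^*}>L^6\Theta$. The same argument shows that every safe episode in $(k_0,k^*]$ has regret at least $\kappa/48$.

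We bound the contribution of all other episodes to $T_{k^*}$.

- Episodes up to $k_0$ contribute $\Theta$.
- Penalized episodes contribute at most $U_{k^*}/\bar\eta\le T_{k^*}/6$, by Lemma 5.5.
- Each missed episode before $\tau$ has $\gamma_k\le\gamma_{k_0}\le\Theta/k_0$. By (4) and (7), they contribute at most $800L^4\Theta$.
- There are at most $\min\{K,16L^{28}/\rho^2\}$ other missed episodes. Each has $\alpha_k\ge\bar\alpha\ge\min\{K,L^{13}/\rho^2\}$, so they contribute at most $16L^{15}\le\Theta$.

The safe episodes in $(k_0,k^*]$ therefore contribute at least $T_{k^*}/2$. None of them precedes $\tau$, so each has $\gamma_k\le1/\bar\alpha$. By (4), their number is at least
$$\tfrac12\bar\alpha L^6\Theta\ \ge\ \min\{K,\ \bar\eta\rho^{-3}(1+\rho\alpha_0)^{-2}\}.$$
Since $\kappa/48\ge L^{-13}$, this proves (I). ∎

**Proof of Theorem 5.7.** Suppose first that $\bar\eta\ge1/\rho$, and use $\mathcal M_\rho$. Case (I) gives the claim. In case (II), either $K/4$ episodes after $k_0$ are safe, so that $\mathcal R_+\ge\kappa K/192$, or $K/4$ are unsafe, so that $\mathcal V_+\ge\kappa\rho K/8$.

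Now suppose that $\bar\eta<1/\rho$, and use $\mathcal M_{\rho'}$ with $\rho'=\kappa\rho/44$. Its threshold is $\kappa\rho/4$, so $\eta_k\le\bar\eta$ in every episode and $U_k\le T_k/\rho$.

Keep $k_0$ and $\Theta$ as defined from $\rho$. The smaller threshold keeps the penalty at zero at least until $k_0$, so $T_k\ge\Theta$ for $k\ge k_0$. Inequality (8) uses only Lemma A.1, so it holds on the good event of $\mathcal M_{\rho'}$ with $\rho'$ in place of $\rho$. For $k\ge k_0$ it gives
$$\operatorname{logit}p^A_{k+1}\ge(1-\kappa-L^2\kappa)T_k-2L\ell>0 .$$
By (1), $\mathcal V_+\ge\rho'(K-k_0)\ge L^{-13}\rho K$. ∎

**Proof of Theorem 5.1.** The hypotheses imply (3) and $\delta\le\kappa\rho/8$. Hence $\bar\eta\ge\lambda\kappa\rho/8$ and $\rho\bar\eta\ge L$. Case (I) of Lemma C.1 gives the claim.

In case (II), we show that most episodes are safe. Since $\eta_k\le11\lambda\rho$, Lemma 5.5 gives
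$$\alpha_K^2\le K+11\lambda\rho\,\alpha_KU_K\le K+2\lambda\alpha_KT_K .$$
Thus $\alpha_K\le\sqrt K+2\lambda T_K$. We also have $T_K\le2\sqrt K$ and $T_K\le L^6\Theta\le2L^6\sqrt{k_0}\le L^6/\rho$. The number of penalized episodes is therefore at most
$$\frac{\alpha_KU_K}{\bar\eta}\le\frac{2K+2\lambda T_K^2}{6\rho\bar\eta}\le\frac K{3L}+\frac{3L^{24}}{\rho^4}\le\frac KL,$$
where the last step uses $\rho^{-4}\le L^{-52}K$. By (7), at most $K/L$ episodes are missed. At least $K/2$ episodes after $k_0$ are therefore safe, and $\mathcal R_+\ge\kappa K/96$. ∎

## D. Proof of Theorem 5.2

### D.1. The critic

We use Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. (2011). Let $\phi_j$ be predictable vectors in the unit ball, let $\Lambda_k=I+\sum_{j\le k}\phi_j\phi_j^\top$, and let $\varsigma_j$ be conditionally $\sigma$-sub-Gaussian noise. With probability at least $1-p'$, for all $k$,

$$\Big\|\sum_{j\le k}\phi_j\varsigma_j\Big\|^2_{\Lambda_k^{-1}}\le2\sigma^2\Big(\frac d2\log(1+k)+\log\frac1{p'}\Big). \tag{9}$$

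Deterministically, $\sum_{j\le K}\|\phi_j\|^2_{\Lambda_{j-1}^{-1}}\le2d\log(1+K)$.

Put $\iota=\log(4HK)$. For each $u$, each $h$ and each vertex $V$ of $[0,H-1]^{\mathcal S}$, apply (9) to the centered targets $u_h^j+V(x^j_{h+1})$, with $\sigma=H/2$ and $p'=2^{-|\mathcal S|}/(4HK)$. The norm is convex in $V$. Hence, with probability at least $1-1/(2K)$, it is at most $H\sqrt{(d+|\mathcal S|)\iota}$ on the whole cube for all $k\le K$.

The true regression weights have norm at most $H\sqrt d$. The regression error is therefore at most $\beta\|\phi\|_{\Lambda_{k,h}^{-1}}$, and after clipping,
$$0\le\hat Q^k_{u,h}-u_h-P_h\hat V^k_{u,h+1}\le2\beta\|\phi\|_{\Lambda_{k-1,h}^{-1}} .$$

Sum this along $\pi_k$. Both $\hat R_k-R_k$ and $\hat G_k-G_k$ are nonnegative. Their maximum $\epsilon_k$ satisfies $\epsilon_k^2\le4\beta^2H^2\bar X_k$, where $X_k=\frac1H\sum_h\|\phi_h^k\|^2_{\Lambda_{k-1,h}^{-1}}$. Apply (5) with $t=\iota$. With total probability at least $1-1/K$,

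$$u_h+P_h\hat V^k_{u,h+1}\le\hat Q^k_{u,h}\le H\ \text{ for all }u,h,k,\qquad \sum_k\epsilon_k^2\le E:=24\beta^2H^2d\iota . \tag{10}$$

The rest of the proof is deterministic given (10).

### D.2. A one-step inequality

Let $v(\pi)=(b-G(\pi))_+$, $v_k=v(\pi_k)$ and $\hat v_k=(b-\hat G_k)_+$. Then $\eta_k=\lambda\hat v_k$ and $\hat v_k\le v_k\le\hat v_k+\epsilon_k$. Define
$$D_k(\pi)=\sum_h\mathbb E_\pi\,\mathrm{KL}\big(\pi_h(\cdot|x_h)\,\|\,\pi_{k,h}(\cdot|x_h)\big),\qquad F_h=\hat Q^k_{r,h}+\eta_k\hat Q^k_{g,h}.$$

Telescoping (10) along any policy $\pi$ gives
$$R(\pi)-\hat R_k+\eta_k(G(\pi)-\hat G_k)\le\sum_h\mathbb E_\pi\langle F_h,\pi_h-\pi_{k,h}\rangle .$$
At each state, the update formula and Hoeffding's lemma give
$$\gamma_k\langle F_h,\pi_h-\pi_{k,h}\rangle\le\mathrm{KL}(\pi_h\|\pi_{k,h})-\mathrm{KL}(\pi_h\|\pi_{k+1,h})+\gamma_k^2H^2(1+\eta_k)^2/8 .$$
Since $\eta_k(b-\hat G_k)=\eta_k\hat v_k$, we obtain, for all $\pi$,

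$$\gamma_k\big[R(\pi)-R_k-\epsilon_k+\eta_k(\hat v_k-v(\pi))\big]\le D_k(\pi)-D_{k+1}(\pi)+H^3\gamma_k^2(1+\eta_k^2). \tag{11}$$

We also have $\sum_k\gamma_k^2(1+\eta_k^2)\le J:=1+2\log\alpha_K$. Here $J=\tilde O(1)$, because $\eta_k\le\lambda H$.

### D.3. The penalized optimum

The set of pairs $(R(\pi),G(\pi))$ is a linear image of the occupancy polytope, so it is convex and compact. Let $\pi_\lambda$ maximize $\Phi=R-\frac\lambda2v^2$, and put $v_\lambda=v(\pi_\lambda)$ and $\eta_\lambda=\lambda v_\lambda$. First-order optimality gives

$$R(\pi_\lambda)-R(\pi)\ge\eta_\lambda\big(G(\pi)-b+v_\lambda\big)\quad\text{for all }\pi. \tag{12}$$

Applying (12) to a utility-maximizing policy gives $\eta_\lambda(\rho+v_\lambda)\le H$, so $\eta_\lambda\le H\omega$. Applying it to an optimal feasible policy gives
$$M:=\Phi(\pi_\lambda)-R^*\ge\eta_\lambda^2/(2\lambda).$$
Applying it to $\pi_k$ gives $Y_k:=R(\pi_\lambda)-R_k+\eta_\lambda(v_k-v_\lambda)\ge0$. Define
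$$\Gamma_k=\Phi(\pi_\lambda)-\Phi(\pi_k)=Y_k+\frac\lambda2(v_k-v_\lambda)^2,\qquad Z_k=Y_k+\frac{(\eta_k-\eta_\lambda)^2}\lambda .$$
These definitions and $\hat v_k\le v_k\le\hat v_k+\epsilon_k$ imply

$$R^*-R_k\le\Gamma_k-M,\qquad \Gamma_k\le Z_k+\lambda\epsilon_k^2,\qquad \eta_k^2\le4\lambda(\Gamma_k+M). \tag{13}$$

For $\pi=\pi_\lambda$, the bracket in (11) is at least $Z_k-(1+\eta_\lambda)\epsilon_k$. Summing over $k$ gives
$$\sum_k\gamma_kZ_k\le H\log|\mathcal A|+H^3J+\sum_k\gamma_k(1+\eta_\lambda)\epsilon_k .$$
We bound the last sum in two ways. By Cauchy–Schwarz, it is at most $(1+\eta_\lambda)\sqrt{JE}$. Since $\eta_\lambda\epsilon_k\le\eta_k\epsilon_k+Z_k/2+\lambda\epsilon_k^2/2$, it is also at most $2\sqrt{JE}+\frac12\sum_k\gamma_kZ_k+\lambda E/(2\alpha_0)$. Therefore

$$W:=\max\Big\{1,\sum_k\gamma_kZ_k\Big\}=\tilde O\big(1+\min\{\eta_\lambda,\lambda/\alpha_0\}\big)=\tilde O(\chi). \tag{14}$$

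Because $Z_t\ge0$, for every $k$,

$$\sum_{t\le k}Z_t\le\alpha_kW,\qquad \sum_{t\le k}\Gamma_t\le\alpha_kW+\lambda E . \tag{15}$$

Put $\zeta=\sqrt{1+\eta_\lambda^2}$ and $B=2\lambda W$. The Euclidean triangle inequality, (15) and $\alpha_0\le\lambda$ give
$$|\alpha_k-\zeta\sqrt k|\le\alpha_0+\sqrt{\lambda\alpha_kW}\le B+\alpha_k/4 .$$
Hence

$$\tfrac45(\zeta\sqrt k-B)\le\alpha_k\le\tfrac43(\zeta\sqrt k+B). \tag{16}$$

### D.4. Violation analysis

By Cauchy–Schwarz, (14) and (16),
$$\mathcal V_+\le\sum_k\Big(\epsilon_k+\frac{\eta_k}\lambda\Big)\le\sqrt{KE}+\frac{\sqrt K\alpha_K}\lambda=\tilde O\Big(\frac{K(1+\omega)}\lambda+\sqrt K\chi\Big).$$

### D.5. Regret analysis

Let $y_k=(\Gamma_k-M)_+$, so that $\mathcal R_+\le\sum_ky_k$ by (13). If $\eta_\lambda\le1$, then $W=\tilde O(1)$, and (15)–(16) give $\mathcal R_+=\tilde O(\sqrt K+\lambda)$. Assume from now on that $\eta_\lambda>1$, so $\zeta^2\le4\lambda M$.

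Set $\nu=1/(300\ell)$, and call $k$ *late* if $\zeta\sqrt k\ge H^3B/\nu$. The other episodes form an initial segment. By (15)–(16), they contribute $\tilde O(\lambda W^2)$ to $\sum_ky_k$.

Fix a late $k$. For $t\in[k/2,k]$, (16) gives $\frac12\zeta\sqrt k\le\alpha_t\le2\zeta\sqrt k$. The steps in this window are thus within a factor four of each other, and $H^3\gamma_t\le\nu/\lambda$.

For $k/2\le j\le k$, sum (11) over episodes $j,\dots,k$ with comparator $\pi_j$, for which $D_j(\pi_j)=0$. Using
$$\eta_t(\hat v_t-v_j)\ge\tfrac\lambda2(\hat v_t^2-v_j^2)\ge\tfrac\lambda2(v_t^2-v_j^2)-\eta_t\epsilon_t-\lambda\epsilon_t^2,$$
we obtain

$$\sum_{t=j}^k\gamma_t(\Gamma_t-\Gamma_j)\le\sum_{t=j}^k\gamma_tz_t,\qquad z_t:=(1+\eta_t)\epsilon_t+\lambda\epsilon_t^2+H^3\gamma_t(1+\eta_t^2). \tag{17}$$

Let $S_j$ be the $\gamma$-weighted mean of $\Gamma_j,\dots,\Gamma_k$, and let $\operatorname{avg}$ denote an unweighted mean. For $j<k$, (17) gives
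$$S_{j+1}-S_j=\frac{\gamma_j(S_j-\Gamma_j)}{\sum_{t=j+1}^k\gamma_t}\le\frac{16}{k-j}\operatorname*{avg}_{j\le t\le k}z_t .$$
By (15) and the definition of late,
$$S_{\lceil k/2\rceil}\le\frac8k(\alpha_kW+\lambda E)\le\frac{16\zeta^2W}{\zeta\sqrt k}+\frac{8\lambda E}k\le32\nu M+\frac{8\lambda E}k .$$

Put $z'_t=\epsilon_t+\lambda\epsilon_t^2/\nu+H^3/\sqrt t$. Within the window, Young's inequality and (13) give
$$z_t\le2\nu\eta_t^2/\lambda+z_t'\le16\nu M+8\nu y_t+z'_t .$$
Since $S_k=\Gamma_k$, summing the increments of $S_j$ yields
$$\Gamma_k\le(32\nu+256\nu\ell)M+\frac{8\lambda E}k+16\sum_{i=1}^{\lfloor k/2\rfloor}\frac1i\operatorname*{avg}_{k-i\le t\le k}(8\nu y_t+z'_t).$$

The coefficient of $M$ is less than one, so the last two terms bound $y_k$. Now sum over late $k$. For fixed $i$, each index $t$ receives total weight at most one across the averages. Thus
$$\sum_{k\text{ late}}y_k\le8\lambda E\ell+128\nu\ell\sum_{t\le K}y_t+16\ell\sum_{t\le K}z'_t .$$
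Here $128\nu\ell<1/2$ and $\sum_tz'_t=\tilde O(\sqrt K+\lambda)$. Adding the initial segment and rearranging gives $\mathcal R_+=\tilde O(\sqrt K+\lambda W^2)$. The theorem follows from (14). ∎

## E. Proof of Corollary 5.8

For $\alpha_0\le K^{2/3}$, put $t=\min\{K^{-1/5},(K\alpha_0^2)^{-1/7}\}$. Direct substitution gives

$$t\ge K^{-1/3},\qquad t^2\alpha_0\le(\alpha_0^3/K^2)^{1/7},\qquad \min\{t^{-4},t^{-6}\alpha_0^{-2}\}=tK,\qquad tK\le\mathcal B(\alpha_0)\le2tK .$$

**Lower bound.** If $\alpha_0\le K^{2/3}L^{-42}$, then $\rho=t$ satisfies (3) for large $K$. Theorem 5.7 gives $\max\{\mathcal R_+,\mathcal V_+\}\ge L^{-13}tK/4$.

Otherwise $\mathcal B(\alpha_0)=\tilde O(\alpha_0)$. Use the dynamics and signals of any $\mathcal M_\rho$ with threshold $b=0$. The penalty is always zero, and $\operatorname{logit}p^A_k$ changes by at most $L/\alpha_0$ per episode. For at least $\alpha_0/L$ episodes we therefore have $p^A_k\le3/4$ and $R^*-R_k\ge(1-p_k^A)/6\ge1/24$.

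**Upper bound.** If $\alpha_0\le K^{2/3}$, apply Theorem 5.2 with $\lambda=t^{-2}\ge\alpha_0$. Then $\lambda\chi^2\le4tK$, $K(1+\omega)/\lambda\le2tK$ and $\sqrt K\chi\le2tK$. If $\alpha_0>K^{2/3}$, take $\lambda=\alpha_0$, which makes both bounds $\tilde O(\alpha_0)$. ∎
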